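\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Target-Stratified Fair $\varepsilon$-Nets:\\
A Short Proof without Double Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fair $\varepsilon$-net summarizes a dataset by a few points that meet every
large query range and represent each group in a prescribed proportion. Zhou,
Zhao, Cai, and Zhang showed that sampling a fixed quota from each group gives
such a net with probability $1-\varphi$, using
$O\bigl(\frac{\Gamma}{\varepsilon}(d\log\frac{\Gamma}{\varepsilon}
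+\log\frac1\varphi)\bigr)$ points. Here $d$ is the VC dimension, and $\Gamma$
is the largest ratio of a group's share of the data to its share of the
summary. Their proof adapts the classical double-sampling argument.

We prove the same theorem by applying Markov's inequality to one random
variable. Its mean is the expected number of traces on the sample, and it is
exponentially large whenever the sample misses a heavy range. No ghost sample,
random partition, or Chernoff bound is needed. The proof is self-contained,
applies to any independent sample, and gives the explicit size
$\frac{2\Gamma}{\varepsilon}\bigl(d\log_2\frac{3\Gamma}{\varepsilon}
+\log_2\frac1\varphi\bigr)$. The guarantee for fair geometric hitting sets and
the classical $\varepsilon$-net theorem follow from the same lemma.
\end{abstract}

\section{Introduction}

Range queries over a large dataset can often be screened using a small subset
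of the records. An $\varepsilon$-net is such a subset: it has a point in every
range that holds at least an $\varepsilon$ fraction of the data. When the
ranges have bounded VC dimension, a random sample whose size does not depend on
the number of records is likely to be an $\varepsilon$-net~\cite{HW87}.

If the records belong to groups, one may also want each group to have a given
share of the summary. Dehghankar, Sintos, and Asudeh~\cite{DSA25} formalized
this requirement as the fair $\varepsilon$-net problem. Their sampling
algorithm corrects the group counts after drawing the sample, at the cost of a
logarithmic factor in size. Zhou, Zhao, Cai, and Zhang~\cite{ZZCZ26} removed
that factor by \emph{target-stratified sampling}, which draws the required
number of points from each group separately.

The points of a stratified sample are not identically distributed, so the usual
$\varepsilon$-net theorem does not apply as stated. Zhou et al.\ therefore
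repeat its proof in the stratified setting. They draw a second, ``ghost''
sample and use a Chernoff bound to show that it is likely to have many points
in a missed range. They then pool the two samples, split the pool at random
within each group, and take a union bound over its traces. This leads to the
question studied here:

\begin{quote}
Can the guarantee be read off directly from the sample that the algorithm
draws?
\end{quote}

\subsection{Contributions}

We show that it can.

\begin{itemize}
\item We give a direct proof of the following inequality
(Lemma~\ref{lem:main}). For any independent sample, the probability of missing
some range that expects at least $s$ sample points is at most $2^{-s}$ times
the expected number of traces on the sample. The proof consists of the
expansion $\prod_i(1+\rho_i)=\sum_I\prod_{i\in I}\rho_i$ and Markov's
inequality.

\item We deduce the main theorem of Zhou et al.~\cite[Theorem~III.2]{ZZCZ26},
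for the same algorithm and under the same assumptions, with explicit constants
(Theorem~\ref{thm:main}). No $\varepsilon$-net theorem is assumed. The only
combinatorial input is the Sauer--Shelah lemma, whose short proof is included.

\item We recover, from the same lemma, their guarantees for demographic parity
and for Fair Geometric Hitting Set (FGHS).
\end{itemize}

The algorithms and the asymptotic bounds are those of~\cite{ZZCZ26}; our
contribution is the proof. Table~\ref{tab:comparison} sets the two arguments
side by side.

\begin{table*}[t]
\centering
\caption{Comparison with the proof in~\cite{ZZCZ26}, for sample size $\lambda$
and $\alpha=\varepsilon/\Gamma$.}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Ingredient & Previous proof & Our proof\\
\midrule
Auxiliary randomness & ghost sample; random split of the pooled sample & none\\
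Probabilistic steps & Chernoff bound; reduction to a second bad event; union
bound over traces & Markov's inequality\\
Sauer--Shelah lemma & on $2\lambda$ points & on $\lambda$ points\\
Failure probability & $2(2e\lambda/d)^d\,2^{-\alpha\lambda/2}$
& $(3/\alpha)^d\,2^{-\alpha\lambda/2}$\\
Solving for $\lambda$ & implicit inequality, with a sufficiently large constant
& take logarithms\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Related Work}

Double sampling goes back to Vapnik and Chervonenkis~\cite{VC71}. Haussler and
Welzl~\cite{HW87} used it to prove the $\varepsilon$-net theorem, and Blumer et
al.~\cite{BEHW89} and Koml\'os, Pach, and Woeginger~\cite{KPW92} sharpened the
bound by the same method. Mustafa, Dutta, and Ghosh~\cite{MDG18} constructed
small nets from packing bounds. Catoni~\cite{Catoni04} proved VC bounds for
independent points that need not be identically distributed. His PAC-Bayesian
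argument avoids the usual symmetrization step but retains a shadow sample.

Summing over subsets of a sample, with one part held fixed and independence
applied to the other, is familiar from the sample-compression bound of
Littlestone and Warmuth~\cite{LW86} and from the method of Clarkson and
Shor~\cite{CS89}. The technique closest to ours that we know is the factorial
ghost identity used by Hanneke and Kontorovich~\cite[Section~4.2]{HK26} for
support vector machines. They add $\ell$ ghost points to an i.i.d.\ sample and
count the $\ell$-subsets that are misclassified after training on the remaining
points. Exchangeability turns the expected count into the $\ell$-th moment of
the error, to which they apply Markov's inequality. We sum instead over the
subsets of \emph{all} sizes of the original sample. The resulting lower bound
factors into a product, so we need neither extra points nor exchangeability.

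On the fairness side, the problems and the two fairness notions below come from
Dehghankar et al.~\cite{DSA25}, as does the LP approach to FGHS. The paper
closest to ours is that of Zhou et al.~\cite{ZZCZ26}. We take from it the
sampling rule, the parameter $\Gamma$, the estimate in
Section~\ref{sec:heavy}, and the rounding scheme in Section~\ref{sec:fghs}. It
also contains an $\Omega(\Gamma/\varepsilon)$ lower bound and an experimental
study, which we do not revisit.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the terminology and bounds the number of traces.
Sections~\ref{sec:sampling} and~\ref{sec:heavy} recall the algorithm and
estimate how many of its points a heavy range expects. Section~\ref{sec:vc}
contains the new argument and the main theorem.
Sections~\ref{sec:consequences} and~\ref{sec:fghs} give the consequences, and
Section~\ref{sec:conclusion} closes the paper.

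\section{Preliminaries}
\label{sec:prelim}

We write $[k]=\{1,\ldots,k\}$, and all logarithms are to base $2$.

\begin{definition}[Range space and $\varepsilon$-net~\cite{HW87}]
A \emph{range space} $(X,\mathcal R)$ consists of a set $X$ of $n$ points and a
family $\mathcal R\subseteq2^X$ of \emph{ranges}. A range $R$ is
\emph{$\varepsilon$-heavy} if $|R|\ge\varepsilon n$. An
\emph{$\varepsilon$-net} is a subset of $X$ that meets all
$\varepsilon$-heavy ranges.
\end{definition}

\begin{definition}[Trace and VC dimension~\cite{VC71}]
The \emph{traces} of a family $\mathcal F$ on a set $Y$ are the members of
$\mathcal F|_Y=\{A\cap Y:A\in\mathcal F\}$. The family \emph{shatters} $Y$ if
$\mathcal F|_Y=2^Y$. It has \emph{VC dimension at most $d$} if it shatters no
set of more than $d$ points.
\end{definition}

We use the Sauer--Shelah lemma in the following form. The proof is the standard
induction.

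\begin{lemma}[Sauer--Shelah~\cite{Sauer72,Shelah72}]
\label{lem:sauer}
If $Y$ is finite and $\mathcal F\subseteq2^Y$ has VC dimension at most $d$,
then
\[
|\mathcal F|\le t^{-d}(1+t)^{|Y|}\qquad\text{for all }t\in(0,1].
\]
\end{lemma}

\begin{proof}
If $d=0$ or $Y=\emptyset$, then $|\mathcal F|\le1$. Otherwise pick $y\in Y$,
let $\mathcal F'=\mathcal F|_{Y\setminus\{y\}}$, and let $\mathcal F''$ consist
of those $A\in\mathcal F'$ for which both $A$ and $A\cup\{y\}$ lie in
$\mathcal F$. The VC dimension of $\mathcal F'$ is at most $d$. That of
$\mathcal F''$ is at most $d-1$, because if $\mathcal F''$ shatters $B$ then
$\mathcal F$ shatters $B\cup\{y\}$. By induction on $|Y|$,
\[
|\mathcal F|=|\mathcal F'|+|\mathcal F''|
\le(t^{-d}+t^{1-d})(1+t)^{|Y|-1},
\]
which is the stated bound.
\end{proof}

For the fairness constraints, $X$ is split into nonempty color classes
$X_1,\ldots,X_k$. Color $c$ has input proportion $\mu_c=|X_c|/n$ and a target
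ratio $\tau_c$, where $\sum_c\tau_c=1$.

\begin{definition}[Fair $\varepsilon$-net and FGHS~\cite{DSA25}]
A set $S\subseteq X$ is \emph{fair} if $|S\cap X_c|=\tau_c|S|$ for every
$c\in[k]$. A \emph{fair $\varepsilon$-net} is a fair set that is an
$\varepsilon$-net. The \emph{FGHS} problem is to find a smallest fair set that
meets every range; its size is written $OPT_{\mathrm{FGHS}}$.
\end{definition}

The case $\tau=\mu$ is called \emph{demographic parity} (DP), and the general
case \emph{custom-ratio fairness}. We keep the two standing assumptions
of~\cite{ZZCZ26}. Every $\tau_c$ is positive, and the sample size
$\lambda\ge1$ is \emph{feasible}, meaning that each quota
$\lambda_c=\tau_c\lambda$ is an integer no larger than $|X_c|$. The
distribution-shift parameter is
\[
\Gamma=\max_{c\in[k]}\frac{\mu_c}{\tau_c}.
\]
Since $\mu$ and $\tau$ both sum to $1$, we have $\Gamma\ge1$.

\section{Target-Stratified Fair $\varepsilon$-Nets}

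\subsection{Target-Stratified Sampling}
\label{sec:sampling}

\begin{algorithm}[htbp]
\caption{\textsc{Target-Stratified-Sampling}~\cite{ZZCZ26}}
\label{alg:sampling}
\begin{minipage}{0.95\linewidth}
\textbf{Input:} classes $X_1,\ldots,X_k$, ratios $\tau$, a feasible size
$\lambda$.

\textbf{Output:} a fair set $S$ of $\lambda$ points.
\begin{enumerate}
\item From each class $X_c$, make $\lambda_c=\tau_c\lambda$ uniform draws. All
draws are independent.
\item Let $S$ be the set of points drawn. For each $c$, add unused points of
$X_c$ until $|S\cap X_c|=\lambda_c$.
\item Return $S$.
\end{enumerate}
\end{minipage}
\end{algorithm}

List the draws of Step~1 of Algorithm~\ref{alg:sampling}, color by color, as
$x_1,\ldots,x_\lambda$. The output is always fair and contains every $x_i$. It
is therefore enough to show that the draws are likely to meet all
$\varepsilon$-heavy ranges.

\subsection{Heavy Ranges under Stratified Sampling}
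\label{sec:heavy}

The definition of $\Gamma$ gives $\tau_c/|X_c|\ge1/(\Gamma n)$. Hence, as
in~\cite[Lemma~III.1]{ZZCZ26}, every $\varepsilon$-heavy range $R$ satisfies
\begin{equation}
\label{eq:heavy}
\begin{aligned}
\sum_{i=1}^{\lambda}\Pr[x_i\in R]
&=\sum_{c=1}^k\tau_c\lambda\,\frac{|R\cap X_c|}{|X_c|}\\
&\ge\frac{\lambda|R|}{\Gamma n}
\ge\frac{\varepsilon}{\Gamma}\,\lambda .
\end{aligned}
\end{equation}
This estimate and independence are all that we need to know about the draws.

\subsection{VC-Bounded Range Spaces}
\label{sec:vc}

The idea is that a missed range puts every index set $I$ within reach of being
a trace: it would suffice for the points indexed by $I$ to land in that range.
We add up these chances over all $I$.

\begin{lemma}[Nets from independent points]
\label{lem:main}
Let $(X,\mathcal R)$ have VC dimension at most $d$, and let $\alpha\in(0,1]$.
Let $x_1,\ldots,x_\lambda$ be independent random points of $X$, with arbitrary
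distributions, and put $\rho_i(R)=\Pr[x_i\in R]$. Let
\[
\mathcal T=\bigl\{\{i\in[\lambda]:x_i\in R\}:R\in\mathcal R\bigr\}
\]
be the family of traces on the sample, recorded by index. Let $\mathcal B$ be
the event that some range $R$ with $\sum_i\rho_i(R)\ge\alpha\lambda$ contains
no $x_i$. Then
\[
\Pr[\mathcal B]\le2^{-\alpha\lambda}\,\mathbb E|\mathcal T|
\le\left(\frac3\alpha\right)^{d}2^{-\alpha\lambda/2}.
\]
\end{lemma}

\begin{proof}
Consider the nonnegative random variable
\[
W=\sum_{I\subseteq[\lambda]}
\Pr\bigl[I\in\mathcal T\bigm|(x_j)_{j\notin I}\bigr].
\]
Its mean is $\sum_I\Pr[I\in\mathcal T]=\mathbb E|\mathcal T|$.

Fix a range $R$ and a set $I$, and condition on values of $(x_j)_{j\notin I}$
that all lie outside $R$. Then $I\in\mathcal T$ whenever $x_i\in R$ for all
$i\in I$, and by independence this has conditional probability
$\prod_{i\in I}\rho_i(R)$. At an outcome where the whole sample misses $R$,
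this lower bound applies to every term of $W$, so
\[
W\ge\sum_{I\subseteq[\lambda]}\prod_{i\in I}\rho_i(R)
=\prod_{i=1}^{\lambda}\bigl(1+\rho_i(R)\bigr)
\ge2^{\sum_i\rho_i(R)}.
\]
The last step uses $1+u\ge2^u$ for $u\in[0,1]$. Thus $W\ge2^{\alpha\lambda}$ on
$\mathcal B$, whichever range is missed, and Markov's inequality gives the
first bound.

For the second, note that $|\mathcal T|=\bigl|\mathcal R|_Y\bigr|$ for
$Y=\{x_1,\ldots,x_\lambda\}$. Lemma~\ref{lem:sauer} with $t=\alpha/3$, together
with $1+t\le e^t$ and $e^2<8$, gives
\[
|\mathcal T|\le(3/\alpha)^d\,e^{\alpha\lambda/3}
\le(3/\alpha)^d\,2^{\alpha\lambda/2}.\qedhere
\]
\end{proof}

\begin{theorem}[VC-bounded range spaces]
\label{thm:main}
Let $(X,\mathcal R)$ have VC dimension at most $d$, and let
$\varepsilon,\varphi\in(0,1)$. For every feasible sample size
\[
\lambda\ge\frac{2\Gamma}{\varepsilon}
\left(d\log\frac{3\Gamma}{\varepsilon}+\log\frac1\varphi\right),
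\]
the output of Algorithm~\ref{alg:sampling} is a fair $\varepsilon$-net with
probability at least $1-\varphi$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:main} to the draws, with $\alpha=\varepsilon/\Gamma$.
By~\eqref{eq:heavy}, the output is a fair $\varepsilon$-net unless $\mathcal B$
occurs. The hypothesis on $\lambda$ says exactly that
$(3/\alpha)^d\,2^{-\alpha\lambda/2}\le\varphi$.
\end{proof}

\begin{remark}[Form of the bound]
\label{rem:log}
In~\cite[Theorem~III.2]{ZZCZ26} the threshold is written as
$\frac{C\Gamma}{\varepsilon}\bigl(d\log\frac\Gamma\varepsilon
+\log\frac1\varphi\bigr)$. Since $\log(3u)\le3\max\{1,\log u\}$,
Theorem~\ref{thm:main} gives this with $C=6$ whenever
$\Gamma/\varepsilon\ge2$. It gives $C=6$ for all parameters under the usual
convention that $\log\frac\Gamma\varepsilon$ stands for
$\max\{1,\log\frac\Gamma\varepsilon\}$.

Some such convention is needed as $\Gamma/\varepsilon\to1$. Take one color, let
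the ranges be the complements of single points, and put
$\varepsilon=\varphi=1-1/n$. Then $d=\Gamma=1$, and for any fixed $C$ the
untruncated threshold allows $\lambda=1$ once $n$ is large. However, no single
point is an $\varepsilon$-net.
\end{remark}

\subsection{Consequences for DP and General Distributions}
\label{sec:consequences}

Demographic parity is the case $\Gamma=1$ of Theorem~\ref{thm:main}.

\begin{corollary}[DP fair $\varepsilon$-net]
In the setting of Theorem~\ref{thm:main}, suppose that $\tau=\mu$. For every
feasible
\[
\lambda\ge\frac2\varepsilon
\left(d\log\frac3\varepsilon+\log\frac1\varphi\right),
\]
Algorithm~\ref{alg:sampling} outputs a DP-fair $\varepsilon$-net with
probability at least $1-\varphi$.
\end{corollary}

The draws within a color need not be uniform. This gives the general stratified
statement~\cite[Lemma~III.2]{ZZCZ26}, whose case $k=1$ is the classical
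$\varepsilon$-net theorem.

\begin{corollary}[General distributions]
\label{cor:general}
Let $(X,\mathcal R)$ have VC dimension at most $d$, let $\alpha\in(0,1]$ and
$\varphi\in(0,1)$, and let $q$ be a distribution on $X$ with $q(X_c)=\tau_c$
for all $c$. From each $X_c$ make $\tau_c\lambda$ draws with law $q/\tau_c$,
all independent. If
\[
\lambda\ge\frac2\alpha\left(d\log\frac3\alpha+\log\frac1\varphi\right),
\]
then with probability at least $1-\varphi$ the draws meet every range $R$ with
$q(R)\ge\alpha$.
\end{corollary}

\begin{proof}
Here $\sum_i\rho_i(R)=\sum_c\lambda\,q(R\cap X_c)=\lambda q(R)$, so the claim
follows from Lemma~\ref{lem:main}.
\end{proof}

\subsection{Fair Geometric Hitting Set}
\label{sec:fghs}

Consider an FGHS instance that has a solution and at least one range. Write
$z(A)=\sum_{p\in A}z_p$, and let $(z,f)$ be an optimal solution of the
relaxation
\[
\begin{array}{lll}
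\min & f=z(X)\\
\text{s.t.} & z(R)\ge1, & R\in\mathcal R,\\
& z(X_c)=\tau_cf, & c\in[k],\\
& 0\le z_p\le1, & p\in X.
\end{array}
\]
The rounding scheme of~\cite{ZZCZ26} runs Algorithm~\ref{alg:sampling} with one
change: a draw from $X_c$ selects $p$ with probability $z_p/(\tau_cf)$.

\begin{theorem}[Fair Geometric Hitting Set]
\label{thm:fghs}
Let $(X,\mathcal R)$ have VC dimension at most $d$, and let $\varphi\in(0,1)$.
Then $1\le f\le OPT_{\mathrm{FGHS}}$, and for every feasible
\[
\lambda\ge2f\left(d\log(3f)+\log\frac1\varphi\right),
\]
the rounding scheme outputs a fair hitting set of size $\lambda$ with
probability at least $1-\varphi$.
\end{theorem}

\begin{proof}
Any range constraint gives $f\ge1$. The indicator vector of an optimal fair
hitting set satisfies the constraints, so $f\le OPT_{\mathrm{FGHS}}$. The
distribution $q=z/f$ has $q(X_c)=\tau_c$ for all colors and $q(R)\ge1/f$ for
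all ranges. By Corollary~\ref{cor:general} with $\alpha=1/f$, the draws meet
every range with probability at least $1-\varphi$. Step~2 extends them to a
fair set of size $\lambda$.
\end{proof}

Under the convention of~\cite{ZZCZ26} that a sample size of this order is
feasible, Theorem~\ref{thm:fghs} gives their approximation ratio
$O(d\log OPT_{\mathrm{FGHS}}+\log\frac1\varphi)$, with the first logarithm read
as in Remark~\ref{rem:log}. Applied to the subfamily of $\varepsilon$-heavy
ranges, it gives their corresponding ratio for the smallest custom-ratio fair
$\varepsilon$-net.

\section{Conclusion}
\label{sec:conclusion}

We proved the guarantee for target-stratified sampling by a first-moment
argument on the sample itself. The Sauer--Shelah lemma bounds the mean of one
random variable, and any missed heavy range makes that variable exponentially
large. The colors enter only through the expected number of draws in a range.
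Lemma~\ref{lem:main} therefore applies unchanged to any other fairness rule
that is enforced by assigning a distribution to each of a fixed number of
independent draws.

\end{document}
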